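# Scale and Shift without Replicates: Minimax Limits for Matrix Completion with Informative Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under separable informative missingness, the pairwise pseudo-likelihood of Li, Wang, Wong and Chan targets a low-rank matrix only up to scale and shift. They left open whether the scale, that is, the dispersion parameter, can be recovered when no entry is observed twice. We determine how far both ambiguities can be removed for Gaussian measurements of a bounded square matrix of rank at most a fixed $r\ge3$, with variance in $[1,2]$ and a selection function bounded away from zero. With about $n$ observed entries, $D\ge2$ per row on average, and arbitrary entry weights, the minimax error for the dispersion has order
$$\max\Big\{\frac1{\log n},\ \min\Big(\frac1{\log^2D},\frac1{\sqrt{\log n}}\Big)\Big\}.$$
The sampling-weighted error for the matrix itself has order $\max\{1/\sqrt{\log n},\,1/\log D\}$. When $D$ is polylogarithmic, low rank does not even improve the leading constant for the dispersion. Matching the accuracy of replicated data takes $e^{\Theta(\sqrt{\log n})}$ entries per row. In contrast, if all observation probabilities are comparable, a sufficiently large power of $\log n$ entries per row gives the exact minimax constants of replicated data.

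## 1 Introduction

In many matrix completion problems, whether an entry is recorded depends on its value. Li, Wang, Wong and Chan [6] model this by an observation probability $t_{ij}s(Y_{ij})$, with unknown weights $t_{ij}$ and an unknown selection function $s$. Their pseudo-likelihood eliminates both, at the price of identifying the target $\mathbf A$ only up to $c_1\mathbf A+c_2\mathbf J$, where $\mathbf J$ is the all-ones matrix. This suffices for ranking entries, but not for predicting their values. Their experiments therefore fit $c_1$ and $c_2$ on validation data.

For Gaussian measurements, Theorem B.2 of [6] identifies the dispersion, and hence $c_1$, from the observed distribution of one entry under a tail condition on $s$. Learning that distribution requires replicates. Section 4 of [6] asks what happens without them.

One might expect low rank to supply replicates, since many entries can be recognized as nearly equal. The difficulty is that the dispersion is visible only in the far tails, where a tiny fraction of wrongly pooled entries can dominate. We quantify this for bounded square matrices of bounded rank, assuming $e^{-\Gamma}\le s\le1$. Our contributions are as follows.

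1. For arbitrary weights, we prove matching upper and lower bounds for the dispersion and for the matrix, from two entries per row up to dense sampling. The dispersion is consistently estimable throughout. Its rate has three phases, and we find the exact constant in the sparse and dense phases.
2. The lower bound comes from a construction that embeds sparse independent noise in a matrix of rank at most three, while the missingness pattern looks uniformly random.
3. When the observation probabilities are comparable, we show that this obstruction disappears at a polylogarithmic number of entries per row. Correlations within rows, measured near the center of the distribution, then determine how the wrongly pooled entries distort the tails.

**Related Work:** The identification argument in [6] follows Miao, Ding and Geng [9]. A et al. [1] give a faster pairwise method, which also leaves a shift undetermined. Chen et al. [2] study a different mechanism, based on shared latent factors.

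For independent and identically distributed data, our restriction on $s$ is the realisable contamination model of Ma et al. [7]. There a Gaussian mean is estimable at rate $1/\sqrt{\log n}$ [7], and a variance at rate $1/\log n$ [11]; see also [8]. Comparing tails, and matching two Gaussians on a central interval, are ideas from this literature. Without selection, Kotekal [4] showed that a variance with arbitrary bounded means is estimable at root mean squared rate $\log\log n/\log n$. Thus selection alone, or unequal means alone, permits an error of $(\log n)^{-1+o(1)}$. We show that together they can force an error of order $(\log n)^{-1/2}$, even at bounded rank.

Our proofs also use one-bit matrix completion [3] and the fact that inner products prescribed on a forest can be realized in the plane [5]. The row model in Appendix B resembles the untrusted batches of [10], and its zero-free argument is in the spirit of Cramér's decomposition theorem.

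## 2 Models

Fix $a>0$, $\Gamma>0$ and an integer $r\ge3$. Let $\mathbf A\in\mathbb R^{m\times m}$ and $Y_{ij}\sim\mathcal N(A_{ij},\phi)$. The pairs $(Y_{ij},T_{ij})$ are independent, and we observe $(T_{ij},T_{ij}Y_{ij})$, where $T_{ij}\in\{0,1\}$.

**Assumption 2.1.** $\Pr(T_{ij}=1\mid Y_{ij})=t_{ij}s(Y_{ij})$, where $t_{ij}\in[0,1]$ and $s:\mathbb R\to[e^{-\Gamma},1]$ is measurable.

We allow zero weights, as in Appendix B of [6]. Replacing them by sufficiently small positive numbers does not affect our lower bounds.

Write $\pi_{ij}=\Pr(T_{ij}=1)$ and $N=\sum_{ij}\pi_{ij}$. For $2m\le n\le e^{-\Gamma}m^2$, let $\mathcal P$ be the set of models satisfying Assumption 2.1 and
$$\operatorname{rank}(\mathbf A)\le r,\qquad \|\mathbf A\|_\infty\le a,\qquad 1\le\phi\le2,\qquad n/2\le N\le2n .$$
For fixed $\rho\ge1$, let $\mathcal P_\rho\subset\mathcal P$ be the subset on which $\max\pi_{ij}\le\rho\min\pi_{ij}$. This is condition (C1) of [6]. With $\|\mathbf B\|_\pi^2=N^{-1}\sum\pi_{ij}B_{ij}^2$, define
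$$R_\phi(\mathcal P)=\inf_{\hat\phi}\sup_{\mathcal P}\mathbb E\big|\log(\hat\phi/\phi)\big|,\qquad 
R_A(\mathcal P)=\inf_{\hat{\mathbf A}}\sup_{\mathcal P}\frac{\mathbb E\|\hat{\mathbf A}-\mathbf A\|_\pi}{\sqrt\phi}.$$
Estimators may be randomized and may depend on the constants defining the class.

Put $D=n/m$, $L=\sqrt{\log n}$, $\lambda=1/\phi$ and $\boldsymbol\Theta=(\theta_{ij})=\lambda\mathbf A$. Given $T_{ij}=1$, the law of $Y_{ij}$ is
$$\frac{e^{\theta_{ij}y}\,\nu(dy)}{Z(\theta_{ij})},\qquad \nu(dy)=s(y)e^{-\lambda y^2/2}dy,\qquad Z(\theta)=\int e^{\theta y}\nu(dy)\asymp1. \tag{1}$$

Limits are taken as $m\to\infty$. Constants $c,C$ may depend on $a,\Gamma,r,\rho$. "With high probability" means with probability at least $1-n^{-c}$, uniformly over the class. We clip estimates of $\lambda$ to $[1/2,1]$ and estimates of $A_{ij}$ to $[-a,a]$, so the exceptional events contribute $o(1/\log n)$ to either risk.

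## 3 Tail-count approach

For a collection of observed values, let $\psi(y)$ be the logarithm of the number lying in $[y,y+1/\log n]$. Put $\eta_n=(\log n)^{-1/4}$.

**Lemma 3.1.** *Suppose that independent entries each contribute at most one value, with total mean measure $Q(y)\nu(dy)$. Suppose that $Q(y)=\int e^{\theta y}\mu(d\theta)$, where $\mu$ is supported on $[-\lambda a,\lambda a]$ and has mass at least $n\exp\{-C(\log n)^{2/3}\}$. With high probability, for all integers $|y|\le(1-\eta_n)\sqrt{2\phi\log n}$,*
$$\psi(y)=-\lambda y^2/2+\log Q(y)-\log\log n+\zeta(y)+o(1),\qquad \zeta(y)\in[-\Gamma,0].$$

*Proof.* Since $|(\log Q)'|\le a$, the function $-\lambda y^2/2+\log Q(y)$ varies by $O(1/L)$ on each bin. Each count has mean at least $\exp\{(\log n)^{3/4}/2\}$. Apply Chernoff's inequality to the $O(L)$ bins. □

**Four bins.** Use all entries, so that $Q(y)=\sum\pi_{ij}e^{\theta_{ij}y}/Z(\theta_{ij})$. Take $y=\lfloor(1-\eta_n)\sqrt{2\log n}\rfloor$ and $v=\lfloor\sqrt y\rfloor$, and set
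$$\tilde\lambda=\frac{\psi(y-v)-\psi(y)+\psi(-y+v)-\psi(-y)}{v(2y-v-a)}.$$
The quadratic term contributes $\lambda v(2y-v)$ to the numerator. The function $\log Q$ is convex with slopes in $[-\lambda a,\lambda a]$, so its contribution lies in $[-2\lambda av,0]$. The remaining terms are $O(1)$. Hence, with high probability and without using the rank,
$$|\tilde\lambda/\lambda-1|\le\frac{a+o(1)}{\sqrt{8\log n}}. \tag{2}$$
Consequently $\tilde y=\lfloor(1-2\eta_n)(2\log n/\tilde\lambda)^{1/2}\rfloor$ lies in the range of Lemma 3.1, and $\tilde y\sim\sqrt{2\phi\log n}$.

**Three bins.** Suppose that a collection behaves like replicates with natural parameter $\theta_0$. Precisely, suppose that for $y\in\{0,\pm y_*\}$,
$$\big|\psi(y)+\lambda y^2/2-\theta_0y-\zeta(y)-\text{const}\big|\le\kappa,\qquad\zeta(y)\in[-\Gamma,0]. \tag{3}$$
Set
$$\hat\lambda=\frac{2\psi(0)-\psi(y_*)-\psi(-y_*)}{y_*^2},\qquad \hat\theta_0=\frac{\psi(y_*)-\psi(-y_*)}{2y_*}.$$
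Then
$$|\hat\lambda-\lambda|\le\frac{2\Gamma+4\kappa}{y_*^2},\qquad|\hat\theta_0-\theta_0|\le\frac{\Gamma+2\kappa}{2y_*}. \tag{4}$$
True replicates allow $y_*=\tilde y$ and $\kappa=o(1)$. The question is how large $y_*$ can be without them.

## 4 Identifiability versus estimability

Theorem B.2 of [6] requires only that $s$ not vanish in both tails. This is too weak for uniform estimation, even with replicates. Take $\mathbf A=0$ and $p\le1/2$.

**Model I:** $\phi=1$, $s\equiv1$ and $t_{ij}=p$.

**Model II:** $\phi=2$, $s(y)=e^{-y^2/4}$ for $|y|\le K$, $s(y)=1$ otherwise, and $t_{ij}=p/\mathbb Es(Y_{ij})$.

Both models satisfy the tail condition and have $\pi_{ij}=p$. As $K\to\infty$, the observed density in Model II tends to the standard normal density in total variation. At any given sample size, the two models can therefore be made arbitrarily hard to distinguish. Some quantitative restriction on $s$ is necessary, and we use the positivity bound in Assumption 2.1.

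## 5 Theoretical guarantee

The benchmark is the submodel in which $\mathbf A$ is constant, so that all observations are replicates. By (4) and Step 1 of Appendix A.3, its minimax risks are
$$R_\phi\sim\frac{\Gamma}{\log n},\qquad R_A\sim\frac{\Gamma}{\sqrt{8\log n}}. \tag{5}$$

**Theorem 5.1.** *Uniformly over $2m\le n\le e^{-\Gamma}m^2$,*
$$R_\phi(\mathcal P)\asymp\max\Big\{\frac1{\log n},\ \min\Big(\frac1{\log^2D},\frac1{\sqrt{\log n}}\Big)\Big\},\qquad
R_A(\mathcal P)\asymp\max\Big\{\frac1{\sqrt{\log n}},\frac1{\log D}\Big\}.$$

*(a) If $\log D=o((\log n)^{1/4})$, then $R_\phi(\mathcal P)\sim a/\sqrt{8\log n}$. The same holds with the rank constraint removed.*

*(b) There is a constant $C_\star$ such that (5) holds for $\mathcal P$ whenever $\log D\ge C_\star\sqrt{\log n}$.*

**Theorem 5.2.** *Fix $\rho\ge1$. If $D\ge(\log n)^{50(r+2)}$ and $n\le e^{-\Gamma}m^2$, then (5) holds for $\mathcal P_\rho$.*

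Suppose that $D$ is a fixed positive power of $\log n$. The matrix can then be estimated up to scale and shift with error $O(D^{-1/8})$, by Lemma A.3. Nevertheless, with arbitrary weights its actual values can be estimated only to order $1/\log\log n$. For the dispersion, the four-bin estimator is asymptotically minimax although it ignores the matrix structure. The constant in (a) does not depend on $\Gamma$, so any fixed amount of selection has the same effect.

Theorem 5.2 shows that, for large powers of $\log n$, this lower bound must use unequal observation probabilities. Yet under the priors that prove it, the missingness pattern is arbitrarily close in total variation to uniform sampling. Condition (C1) thus changes the minimax rate even though it cannot be verified from the pattern.

## 6 Conclusion

For bounded Gaussian means and a selection function bounded away from zero, the dispersion can be recovered without replicates. The cost of having no replicates depends on the weights. It persists until $D=e^{\Theta(\sqrt{\log n})}$ for arbitrary weights, and vanishes at polylogarithmic $D$ for comparable ones.

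We have not determined the leading constant in the middle phase, or the rate over $\mathcal P_\rho$ below the range of Theorem 5.2. The exponent in that theorem is not optimized. The upper bounds that use the rank rely on exhaustive search.

## A Proof of Theorem 5.1

### A.1 Lemmas about indistinguishable models

For a density $g$, define the following experiment. Include each position in a set $\Omega$ independently with probability $p=e^\Gamma n/m^2$. Observe each position of $\Omega$ independently with probability $e^{-\Gamma}$, and draw the observed values independently from $g$. Let $\mathcal E(g)$ be the joint law of $\Omega$ and the data.

**Lemma A.1.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for large $m$. Let $\varepsilon\le c_\eta D^{-3}$ and $|\beta|<a$. Let $H$ be a measure of mass at most one on $\{x:|x-\beta|\le a-|\beta|\}$. For admissible $s$ and $\phi=1/\lambda$, let*
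$$g(y)\propto s(y)e^{-\lambda y^2/2}\Big\{e^{\lambda\beta y}+\varepsilon\int e^{\lambda xy}H(dx)\Big\}.$$
*There is a prior on $\mathcal P$, with this $s$ and $\phi$, under which:*

- *$\pi_{ij}=e^{-\Gamma}1\{(i,j)\in\Omega\}$ for a random set $\Omega$;*
- *$\|\mathbf A-\beta\mathbf J\|_\pi\le C\sqrt{\varepsilon/\eta}$;*
- *the joint law of $\Omega$ and the data is within $\eta$ of $\mathcal E(g)$ in total variation.*

*Proof.* Draw $\Omega$ as above. On $\Omega$, draw independent means $\xi_{ij}$ from the law proportional to $Z(\lambda x)(\delta_\beta+\varepsilon H)(dx)$. Generate $Y_{ij}\sim\mathcal N(\xi_{ij},\phi)$, and set
$$t_{ij}=\frac{e^{-\Gamma}}{\mathbb E\{s(Y_{ij})\mid\xi_{ij}\}}\le1$$
on $\Omega$, with $t_{ij}=0$ elsewhere. By (1), this produces exactly $\mathcal E(g)$. It remains to extend $\xi$ to a matrix of rank at most three.

Call an entry of $\Omega$ *marked* if $\xi_{ij}\ne\beta$. This has probability at most $C\varepsilon$. Call a row *active* if it contains a marked entry. Let $F$ be the bipartite graph whose edges are all entries of $\Omega$ in active rows.

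There are at most $m^{2k}$ possible cycles of length $2k$, each contained in $\Omega$ with probability $p^{2k}$. Given that a cycle is contained in $\Omega$, its $k$ rows are active independently, each with probability at most $C\varepsilon(mp+2)$. Since $mp=e^\Gamma D$,
$$\Pr(F\text{ contains a cycle})\le\sum_{k\ge2}(C\varepsilon D^3)^k\le\eta/3$$
for small $c_\eta$. Markov's and Chernoff's inequalities now give an event of probability at least $1-\eta$ on which $F$ is a forest, at most $C\varepsilon n/\eta$ entries are marked, and $e^{-\Gamma}|\Omega|\in[n/2,2n]$.

On this event, traverse each tree of $F$ from a root and choose angles $u_i,v_j$ such that
$$u_i-v_j=\arccos\frac{\xi_{ij}-\beta}{a-|\beta|}\qquad\text{for every }(i,j)\in F.$$
Set the unused angles to zero, and define
$$A_{ij}=\beta+(a-|\beta|)\,1\{i\text{ is active}\}\cos(u_i-v_j).$$
This matrix has rank at most three, has entries in $[-a,a]$, and agrees with $\xi$ on $\Omega$. The bound on $\|\mathbf A-\beta\mathbf J\|_\pi$ follows from the number of marked entries. Conditioning on the event gives the prior, and changes the joint law by at most $\eta$. □

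**Lemma A.2.** *Let $f_0,f_1$ be positive multiples of normal mixture densities, with means in $[-a,a]$ and variances at most $\bar\phi\le2$. Put $y_+=a+\sqrt{2\bar\phi\log n}$. If $\log(f_1/f_0)$ has oscillation at most $2\Gamma$ on $[-y_+,y_+]$, then there are admissible $s_0,s_1$ such that $g_k\propto s_kf_k$ satisfy $\mathrm{TV}(\mathcal E(g_0),\mathcal E(g_1))=o(1)$.*

*Proof.* On the interval, write $\log(f_1/f_0)=\text{const}+u$ with $|u|\le\Gamma$. Take $s_0=e^{(u-\Gamma)/2}$ and $s_1=e^{(-u-\Gamma)/2}$ there, and $s_0=s_1=1$ elsewhere. Then $g_0$ and $g_1$ have the same conditional law on the interval. By the Gaussian tail bound, each puts mass $O(1/(nL))$ outside it. The expected number of observations is $n$, so the distance between the experiments is $O(1/L)$. □

### A.2 A lemma about the pilot estimator

Assign each observed entry independently and uniformly to one of three folds. Suppose that $D$ exceeds a large constant, and put
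$$h=\max\{D^{-1/8},\ e^{-(\log n)^{2/3}}\}.$$

**Lemma A.3.** *From fold 1 one can compute $\hat{\mathbf X}=\hat{\mathbf U}\hat{\mathbf V}^\top$, with $\hat{\mathbf U},\hat{\mathbf V}\in[-C,C]^{m\times(r+1)}$, such that with high probability*
$$\|\hat{\mathbf X}-\boldsymbol\Theta-c_\nu\mathbf J\|_\pi\le Ch.$$
*Here $c_\nu=O(1)$ is nonrandom.*

*Proof.* For $u\in\{0,1\}$, let $I^u_{ij}$ indicate that entry $(i,j)$ is in fold 1 with value in $[u,u+h]$. Its mean is $q^u_{ij}\asymp h\pi_{ij}$. Whenever $\pi_{ij}>0$, (1) gives
$$x_{ij}:=\log\frac{q^1_{ij}}{q^0_{ij}}=\theta_{ij}+c_\nu+O(h),\qquad c_\nu=\log\frac{\nu([1,1+h])}{\nu([0,h])}.$$

The matrix $\boldsymbol\Theta+c_\nu\mathbf J$ is bounded and has rank at most $r+1$. Expand its rows in a basis of rows of maximal volume. By Cramer's rule the coefficients lie in $[-1,1]$, so the matrix has bounded factors. It is therefore entrywise within $O(h)$ of an element of the set $\mathcal X$ of products whose factors have entries in $h\mathbb Z\cap[-C,C]$. Also, $\log|\mathcal X|\le Cm\log(1/h)$.

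Let $\hat{\mathbf X}$ minimize, over $\mathcal X$, the loss
$$\sum_{ij}\big(I^1_{ij}e^{-X_{ij}/2}+I^0_{ij}e^{X_{ij}/2}\big).$$
Its expectation is $\sum2(q^0_{ij}q^1_{ij})^{1/2}\cosh\{(X_{ij}-x_{ij})/2\}$. This exceeds its unconstrained minimum by an amount of order $hn\|\mathbf X-\mathbf x\|_\pi^2$. By Bernstein's inequality and a union bound, with high probability the loss is within $C\sqrt{nm\log(1/h)}$ of its expectation throughout $\mathcal X$. Hence
$$\|\hat{\mathbf X}-\mathbf x\|_\pi^2\lesssim h^2+h^{-1}\sqrt{\log(1/h)/D}\lesssim h^2,$$
because $D^{-1/2}\le h^4$. □

### A.3 Proof of Theorem 5.1

Two priors with dispersions $\phi_0,\phi_1$, whose data laws are at total variation distance $\mathrm{TV}$, give
$$R_\phi\ge\tfrac12|\log(\phi_0/\phi_1)|\,(1-\mathrm{TV}). \tag{6}$$
Similarly, suppose that $\phi=1$ under two priors whose matrices lie within $\kappa$ of $\beta\mathbf J$ and $-\beta\mathbf J$, respectively, in $\|\cdot\|_\pi$. Reveal $\pi$ to the estimator and include it in the data. Since $\|\hat{\mathbf A}-\beta\mathbf J\|_\pi+\|\hat{\mathbf A}+\beta\mathbf J\|_\pi\ge2\beta$,
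$$R_A\ge\beta(1-\mathrm{TV})-\kappa. \tag{7}$$

**Step 1: constant matrices.** Choose the weights so that $\pi_{ij}\equiv n/m^2$. The resulting models belong to every $\mathcal P_\rho$.

For fixed $\eta\in(0,1)$, take $f_0=e^{-(1-\delta)y^2/2}$ and $f_1=e^{-y^2/2}$, with $\delta=2(1-\eta)\Gamma/\log n$. The oscillation in Lemma A.2 is $\delta y_+^2/2$, which is at most $2\Gamma$ for large $m$. Letting $\eta\downarrow0$ in (6) gives $R_\phi\ge(1-o(1))\Gamma/\log n$.

Next take $f_\pm=e^{-y^2/2\pm\beta y}$ with $\beta=\Gamma/(2y_+)$. The oscillation is $2\Gamma$, so (7) gives $R_A\ge(1-o(1))\Gamma/\sqrt{8\log n}$.

**Step 2: hiding the scale.** Fix $\eta\in(0,1/4)$. Take $\varepsilon=c_\eta D^{-3}$, decreasing $c_\eta$ so that $2\varepsilon\le\min(\Gamma,1)$. Set
$$b=\eta a,\qquad y_1=\frac{2\log(1/\varepsilon)}b,\qquad\delta=\min\Big\{\frac{2\Gamma}{y_1^2},\ \frac{(1-2\eta)a}{\sqrt{2\log n}}\Big\}.$$
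For $W\sim\mathcal N(0,\delta)$,
$$\mathbb E\big[e^{Wy}1\{|W|\le a-b\}\big]=e^{\delta y^2/2}P(y),\qquad P(y)=\Pr(|W+\delta y|\le a-b).$$
Take $\bar\phi=1/(1-\delta)$. Since $\delta\to0$ and $\delta y_+\le(1-2\eta+o(1))a$, we have $P(y)=1-o(1)$ uniformly on $[-y_+,y_+]$. Define
$$f_0(y)=e^{-(1-\delta)y^2/2}\{1+\varepsilon\cosh(by)\},$$
$$f_1(y)=e^{-y^2/2}\{1+\varepsilon\cosh(by)e^{\delta y^2/2}P(y)\}.$$
Both have the form required by Lemma A.1, with $\beta=0$. For $f_0$, the dispersion is $1/(1-\delta)$ and $H$ is uniform on $\{\pm b/(1-\delta)\}$. For $f_1$, the dispersion is one and $H$ is the law of $\pm b+W$, with an independent uniform sign, restricted to the event $|W|\le a-b$.

Their ratio is
$$\frac{f_1(y)}{f_0(y)}=\frac{e^{-\delta y^2/2}+\varepsilon\cosh(by)P(y)}{1+\varepsilon\cosh(by)}\le1.$$
For $|y|\le y_1$, it is at least $\min\{e^{-\Gamma},P(y)\}$. For $|y|\ge y_1$, we have $\varepsilon\cosh(by)\ge1/(2\varepsilon)$, so it is at least $P(y)/(1+2\varepsilon)$. Thus its logarithm has oscillation at most $\Gamma+o(1)$ on $[-y_+,y_+]$. Lemmas A.1 and A.2, together with (6), give
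$$R_\phi\ge(1-2\eta-o(1))\,\delta/2.$$
Taking $\eta=1/8$ proves $R_\phi\gtrsim\min(1/\log^2D,1/L)$. If $\log^2D=o(L)$, the second term eventually defines $\delta$. Letting $\eta\downarrow0$ then matches (2), which proves (a).

**Step 3: hiding the shift.** Take $\eta=1/8$ and $\varepsilon=cD^{-3}$, with $c$ small. Set
$$y_1=\frac{8\log(1/\varepsilon)}a,\qquad\beta=\min\Big\{\frac a4,\frac\Gamma{2y_1}\Big\},\qquad f_\pm(y)=e^{-y^2/2}\{e^{\pm\beta y}+\varepsilon\cosh(ay/2)\}.$$
For $|y|\le y_1$, we have $|\log(f_+/f_-)|\le2\beta y_1\le\Gamma$. For $|y|\ge y_1$,
$$\frac{e^{\beta|y|}}{\varepsilon\cosh(ay/2)}\le\frac{2e^{-a|y|/4}}\varepsilon\le2\varepsilon\le\Gamma,$$
so the same bound holds. The points $\pm a/2$ lie within $a-\beta$ of both $\beta$ and $-\beta$, so Lemma A.1 applies. By Lemma A.2 and (7),
$$R_A\ge(3/4-o(1))\beta-C\sqrt\varepsilon\gtrsim1/\log D$$
for small enough $c$. This completes the lower bounds.

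**Step 4: upper bounds.** For bounded $D$, use (2) and $\hat{\mathbf A}=0$. Otherwise, compute the pilot of Lemma A.3.

Given fold 1, each remaining position enters fold 2 independently with probability $\pi_{ij}/(3-\pi_{ij})$. By Bernstein's inequality, with high probability fold 2 has at least $cn$ positions and
$$\sum_{\text{fold }2}(\hat X_{ij}-\theta_{ij}-c_\nu)^2\le Ch^2n.$$
Divide the range of $\hat{\mathbf X}$ into $O(1/h)$ intervals of length $h$. Choose the interval containing $\hat X_{ij}$ for the most positions of fold 2. Let $S$ be those positions, let $x_0$ be the midpoint of the interval, and put $\theta_0=x_0-c_\nu$. Then
$$|S|\ge chn,\qquad |S|^{-1}\sum_S(\theta_{ij}-\theta_0)^2\le Ch.$$

Given fold 1 and the positions of fold 2, the values in $S$ are independent with laws (1). Lemma 3.1 applies with
$$Q(y)=\sum_S\frac{e^{\theta_{ij}y}}{Z(\theta_{ij})}=Q(0)e^{\theta_0y}\{1+O(\sqrt h\,e^{C|y|})\}.$$
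Take $y_*=\min\{\tilde y,\lfloor c\log(1/h)\rfloor\}$, with $c$ small. Then (3) holds with $\kappa=O(h^{1/4})+o(1)$. The dependence of $y_*$ on the data is harmless, because Lemma 3.1 holds for all bins simultaneously.

With the three-bin estimates, put $\hat{\mathbf A}=\{\hat{\mathbf X}+(\hat\theta_0-x_0)\mathbf J\}/\hat\lambda$. Then
$$\|\hat{\mathbf A}-\mathbf A\|_\pi\le\phi|\hat\theta_0-\theta_0|+O(h+|\hat\lambda-\lambda|). \tag{8}$$
Since $y_*\asymp\min(L,\log D)$, the bounds (4) and (8) give the stated rates, where we use (2) for the dispersion if $\log^2D\le L$.

If $\log D\ge C_\star L$, then $y_*=\tilde y\sim\sqrt{2\phi\log n}$, $\kappa=o(1)$ and $h=o(1/L)$. The same bounds then match Step 1, which proves (b). □

## B Proof of Theorem 5.2

We first find a submatrix in which almost every row consists entirely of approximate replicates. The remaining rows may still dominate the tails. We estimate their effect without locating them.

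### B.1 A lemma about row moments

Put $\tau=L^{-3}$, $d=\lceil L^{3/2}\rceil$ and $\gamma=n^{-1/8}$. Let $y_l=l/d$ for $0\le l\le d$. Fix a constant $C_0$ and an index set $\mathcal I$ with $|\mathcal I|>d$.

A *row model* consists of numbers $v_0,\dots,v_d\in[1/C_0,C_0]$ and measures $(\mu_i)_{i\in\mathcal I}$ on $[-C_0,C_0]$, with masses in $[1/C_0,C_0]$. We require all but $\tau|\mathcal I|$ of the measures to be supported on $[-\tau,\tau]$, and call those rows *clean*. Write
$$M_i(z)=\int e^{xz}\mu_i(dx),\qquad M=|\mathcal I|^{-1}\sum_iM_i.$$
The *moments* of the model are the averages over $i$ of $v_lM_i(y_l)$ and of $v_lv_{l'}M_i(y_l)M_i(y_{l'})$. Below, primes on model quantities refer to a second model.

**Lemma B.1.** *If the moments of two row models agree to within $O(\gamma)$, then, uniformly for real $|y|\le2L$,*
$$\frac{M'(y)}{M'(0)}=(1+o(1))\frac{M(y)}{M(0)}.$$

*Proof.* Rescale the measures and the numbers $v_l$ reciprocally so that $M(0)=M'(0)=1$. This changes only $C_0$. Let $E=|\mathcal I|^{-1}\sum_{i\text{ clean}}M_i$, and define $E'$ likewise. For complex $|z|\le16L$,
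$$E(z)=1+O(L^{-2}),\qquad E'(z)=1+O(L^{-2}). \tag{9}$$

*Transferring the clean rows.* Let $\mathbf W$ be the $(d+1)\times|\mathcal I|$ matrix with entries $v_lM_i(y_l)/\sqrt{|\mathcal I|}$. By assumption, $\|\mathbf W\mathbf W^\top-\mathbf W'\mathbf W'^\top\|\le Cd\gamma$ in operator norm. Write $\mathbf W=(\mathbf W\mathbf W^\top)^{1/2}\mathbf P$, where $\mathbf P$ has orthonormal rows, and likewise for $\mathbf W'$. The inequality $\|\mathbf S^{1/2}-\mathbf S'^{1/2}\|\le\|\mathbf S-\mathbf S'\|^{1/2}$ for positive semidefinite matrices gives
$$\|\mathbf W-\mathbf W'\mathbf P'^\top\mathbf P\|\le\sqrt{Cd\gamma}=O(n^{-1/20}).$$

Let $\mathbf g$ be the indicator vector of the first model's non-clean rows, divided by $\sqrt{|\mathcal I|}$. Then $\|\mathbf g\|\le\sqrt\tau$ and $(\mathbf W\mathbf g)_l=v_l(M-E)(y_l)$. Define
$$G'=M'-|\mathcal I|^{-1/2}\sum_i(\mathbf P'^\top\mathbf P\mathbf g)_iM_i',$$
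and define $G$ by exchanging the two models. At every node $y_l$, up to errors $O(n^{-1/20})$,
$$v_lM=v_l'M',\qquad v_lE=v_l'G',\qquad v_l'E'=v_lG.$$
Consequently both
$$F_1=GG'-EE'\qquad\text{and}\qquad F_2=EM'-G'M$$
are $O(n^{-1/20})$ at the nodes. By Cauchy–Schwarz, $G-E$ and $G'-E'$ are Laplace transforms of signed measures on $[-C_0,C_0]$ with total variation $O(\sqrt\tau)$.

*Extrapolating from the nodes.* Each $F\in\{F_1,F_2\}$ is the Laplace transform of a signed measure with bounded support and bounded total variation. Its Taylor polynomial $q$ of degree $d$ at zero therefore satisfies
$$|F-q|\le(C/d)^d\ \text{ on }[0,1],\qquad |F-q|\le(CL/d)^d\ \text{ on }|z|\le16L.$$
The nodes satisfy
$$\sum_l\prod_{l'\ne l}|y_l-y_{l'}|^{-1}=\frac{(2d)^d}{d!}\le(2e)^d.$$
Lagrange interpolation of $q$ now gives
$$\sup_{|z|\le16L}|F(z)|\le(CL)^dn^{-1/20}+(CL/d)^d=o(1), \tag{10}$$
since $d\log L=o(\log n)$ and $L=o(d)$.

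*Using the absence of zeros.* By (9) and (10), $GG'=1+o(1)$ on this disc. Hence $f=\log G'$ is holomorphic there, with $f(0)=o(1)$. Since $\operatorname{Re}f\le CL$, the Borel–Carathéodory inequality gives $|f|\le CL$ on $|z|\le8L$.

On the imaginary diameter, $G'=E'+O(\sqrt\tau)=1+O(L^{-3/2})$, so $|f|\le CL^{-3/2}$ there. In either half-disc of radius $8L$, the harmonic measure of this diameter from a real point $y$ with $|y|\le2L$ is
$$1-\frac4\pi\arctan\frac{|y|}{8L}\ge\frac12.$$
The maximum principle for $\log|f|$ gives $|f(y)|\le C(L^{-3/2}L)^{1/2}=o(1)$. Thus $G'(y)=1+o(1)$. Finally, $F_2(y)=o(1)$ and $M(y)\ge E(y)\ge1/2$ imply $M'(y)/M(y)=1+o(1)$. □

### B.2 Proof of Theorem 5.2

The lower bounds are in Step 1 of Appendix A.3. By Theorem 5.1(b), we may assume $\log D\le C_\star L$. Then $D=n^{o(1)}$, $h=D^{-1/8}$ and $\pi_{ij}\asymp D/m$. With high probability, folds 1 and 2 contain at most $CD$ entries in each row and column. Put
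$$w=h^{1/(r+2)}\le(\log n)^{-25/4}.$$

**Step 1: a nearly constant submatrix.** Partition $[-C,C]^{r+1}$ into cubes of side $w$. Let $\mathcal I$ and $\mathcal J$ index the rows of $\hat{\mathbf U}$ and $\hat{\mathbf V}$ in their respective most populated cubes. Both sets have size at least $cw^{r+1}m=n^{1-o(1)}$.

On $\mathcal I\times\mathcal J$, the pilot equals $x_0+O(w)$ for a known number $x_0$. Set $\theta_0=x_0-c_\nu$ and $\Delta_{ij}=\theta_{ij}-\theta_0$. Since the $\pi_{ij}$ are comparable, Lemma A.3 gives
$$\frac1{|\mathcal I||\mathcal J|}\sum_{\mathcal I\times\mathcal J}\Delta_{ij}^2\lesssim w^2+h^2w^{-2(r+1)}\lesssim w^2. \tag{11}$$

**Step 2: screening columns.** Condition on fold 1. For $j\in\mathcal J$ and $u\in\{-1,0,1\}$, let $n_j(u)$ count the entries of fold 2 in $\mathcal I\times\{j\}$ with values in $[u,u+w]$. Each count has mean at least $cDw^{r+2}=cD^{7/8}$. As $D^{7/8}w^2\gg\log n$, with high probability all counts are within a factor $1\pm w$ of their means. By (1),
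$$\log\frac{n_j(\pm1)}{n_j(0)}=c_\pm+\log\mathbb E_je^{\pm\Delta}+O(w). \tag{12}$$
Here $c_\pm$ does not depend on $j$. The average $\mathbb E_j$ has weights of order $1/|\mathcal I|$ on the positions of $\mathcal I\times\{j\}$ outside fold 1.

By (11) and Markov's inequality, at least nine tenths of the columns have $\mathbb E_j\Delta^2\le Cw^2$. For these columns, the statistics (12) equal $c_\pm+O(w)$, and hence so do their medians over $j$. Let $\mathcal J'$ contain the columns for which both statistics lie within $C_1w$ of their medians, where $C_1$ is a large constant.

Then $|\mathcal J'|\ge0.9|\mathcal J|$. Every retained column has $\mathbb E_j\cosh\Delta\le1+Cw$. Fold 1 omits only $CD=o(w|\mathcal I|)$ positions per column, so
$$\sum_{i\in\mathcal I}\Delta_{ij}^2\le Cw|\mathcal I|\qquad\text{for every }j\in\mathcal J'.$$

Let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $(\Delta_{ij})_{\mathcal I\times\mathcal J'}$. Its trace is at most $r+1$. Thus all but a fraction $(r+1)\sqrt w\le\tau$ of the rows have $\Pi_{ii}\le1/(\sqrt w\,|\mathcal I|)$. For those rows and every $j\in\mathcal J'$,
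$$\Delta_{ij}^2\le\Pi_{ii}\sum_{i'\in\mathcal I}\Delta_{i'j}^2\le C\sqrt w\le\tau^2. \tag{13}$$

**Step 3: estimating the row moments.** Condition on folds 1 and 2. Each remaining position enters fold 3 independently with probability $p_{ij}=\pi_{ij}/(3-2\pi_{ij})$, and its value then has law (1). Put $D_1=|\mathcal J'|D/m$, so that $1\le D_1\le n^{o(1)}$. Define
$$\mu_i=\frac1{D_1}\sum_j\frac{p_{ij}}{Z(\theta_{ij})}\,\delta_{\Delta_{ij}},\qquad v_l=\frac1\gamma\int_{y_l}^{y_l+\gamma}e^{\theta_0y}\nu(dy),$$
where the sum is over the remaining positions of $\{i\}\times\mathcal J'$. By (13), this is a row model for a suitable $C_0$.

In each row, count the entries of fold 3 in columns $\mathcal J'$ with values in $[y_l,y_l+\gamma]$, and divide by $D_1\gamma$. The mean of this statistic is $v_lM_i(y_l)+O(\gamma)$. Also count the ordered pairs of distinct such entries in bins $l$ and $l'$, and divide by $(D_1\gamma)^2$. Its mean is
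$$v_lv_{l'}M_i(y_l)M_i(y_{l'})+O(\gamma+1/|\mathcal J'|).$$

The unnormalized bin counts are sums of independent Bernoulli variables with bounded total mean, so they have bounded fourth moments. Each statistic therefore has variance $O(\gamma^{-4})=O(n^{1/2})$. Average them over the $n^{1-o(1)}$ independent rows. Chebyshev's inequality and a union bound show that all moments of the row model are estimated to within $C\gamma$, with probability $1-n^{-1/4+o(1)}$.

**Step 4: correcting the tails.** Choose a row model whose moments lie within $2C\gamma$ of these estimates. The choice can be made measurably by enumerating the models with finitely many rational atoms, rational weights and rational $v_l$. By Lemma B.1, its function $M'$ satisfies
$$\log M'(y)=\log M(y)+\text{const}+o(1),\qquad|y|\le2L.$$

Let $\psi$ be computed from fold 3 on $\mathcal I\times\mathcal J'$. Lemma 3.1 applies with $Q(y)=D_1|\mathcal I|e^{\theta_0y}M(y)$, for which $Q(0)\gtrsim h^2n$. Hence $\psi-\log M'$ satisfies (3) with $y_*=\tilde y\le2L$ and $\kappa=o(1)$.

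Apply the three-bin estimator to this corrected function, and define $\hat{\mathbf A}$ as in Step 4 of Appendix A.3. Since $h=o(1/L)$, the bounds (4) and (8) give (5). □
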